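\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{LM}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Termination Thresholds for Random Linear Loop Programs}
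\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a large random linear loop program terminates, and after how many iterations. The program has $m$ linear guards, $p$ variables updated by affine assignments, and $q$ variables that receive arbitrary inputs. Its coefficients are independent, identically distributed, centered and subgaussian. Suppose that $p$ and $m$ grow in proportion to $n=p+q$ and that $(m-2q)/n$ has a nonzero limit. With probability tending to one, the program has an infinite run if $m<2q$, and terminates if $m>2q$. In the second case its longest run has exactly $\lfloor 2p/(m-2q)\rfloor$ iterations, provided that this ratio does not tend to an integer. For integer coefficients, the same number is the least depth of a multiphase ranking function, and the answers agree over the reals, the rationals and the integers. Integer termination is undecidable in the worst case, but two linear programming tests decide it for almost all of these programs. Finally, for deterministic programs with standard Gaussian coefficients, we locate the threshold for termination over the reals at $\frac12\log_2 n$ guards.
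\end{abstract}

\section{Introduction}\label{intro}

A static analyzer that is asked to verify a liveness property must usually begin by proving that some loops terminate. The standard method is to search for a ranking function of a prescribed shape. Linear ranking functions can be found by linear programming \cite{PR}. When none exists, one tries multiphase ranking functions of depth two, three, and so on \cite{LH,BG}. These methods are incomplete, as small examples show. Such examples do not say whether the failures are rare or typical, nor which depth one should expect to need.

We study these questions for \emph{linear loop programs with inputs}. In matrix notation they read
$$\textsf{while}\ (Fx+b\ge 0)\ \{v:=Ax+c;\ w:=*\}.$$
The state $x=(v,w)$ consists of $p$ assigned variables $v$ and $q$ inputs $w$, which take arbitrary new values at each iteration. The guard has $m$ rows, and we put $n=p+q$. When $q=0$ these are the usual deterministic linear loops. With the assignment $v:=w$ they are the single-path linear-constraint loops.

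The worst case is by now well understood. Termination of deterministic loops is decidable over $\R$, $\Q$ and $\Z$ \cite{Tiwari,Braverman,HOW}. For linear-constraint loops it is decidable over $\R$ and $\Q$ \cite{KOW}, where it is coNP-complete, and it is $\Pi^0_2$-complete over $\Z$ \cite{ZZG}. The typical case has received little attention. Rebiha, Moura and Matringe \cite{RMM} gave a spectral characterization of termination for homogeneous loops with one guard, and ran it on random programs with three to seven variables. Between a quarter and a half of each sample terminated. They also exhibited a loop that terminates over $\Q$ but not over $\R$. Their experiment raises the problem treated here: what does a random linear loop do, and how hard is it to prove?

In our model the coefficients are independent copies of a centered subgaussian random variable, for instance a uniform integer between $-10$ and $10$. Except in item (iii), the numbers $p$ and $m$ grow in proportion to $n$, and inequalities between $p$, $q$ and $m$ are meant to hold with a margin proportional to $n$. All conclusions hold with probability tending to one. The contributions are the following.

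\begin{description}
\item[\it Preliminary result:]
A run of $k$ iterations has $p+kq$ degrees of freedom and must satisfy $km$ inequalities. If these inequalities were independent and Gaussian, the theorem of Wendel and Cover \cite{Wendel,Cover} would place the threshold for solvability at $km=2(p+kq)$. They are far from independent, since a loop uses the same coefficients at every iteration. We prove that, for each fixed $k$, the threshold is nevertheless the same (Theorem~\ref{core}).

\item[\it Main contributions:]\mbox{}\\
\textit{(i)} Termination has a sharp threshold at $m=2q$. Below it the program has an infinite run. Above it the longest run, over all initial states and all inputs, has exactly
$$\Big\lfloor \frac{2p}{m-2q}\Big\rfloor$$
iterations, unless the ratio tends to an integer, in which case we determine the length up to one (Theorem~\ref{main}). The result also covers a linear-constraint loop given by $m$ random inequalities on $p$ variables and their next values. Its threshold is $m=2p$.

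\textit{(ii)} For programs with random integer assignments, multiphase ranking functions of depth $r$ appear at $m=2q+2p/(r+1)$. In particular linear ranking functions appear at $m=p+2q$. Each fixed depth therefore fails on almost all programs in a whole range where almost all programs terminate (Corollary~\ref{rank}). For integer coefficients we also obtain a polynomial time procedure that is always sound, and that decides termination over $\R$, $\Q$ and $\Z$ for almost all programs on either side of the threshold (Theorem~\ref{proc}).

\textit{(iii)} Deterministic programs with few guards lie at the threshold, and need a finer scale. For standard Gaussian coefficients, we show that they terminate over $\R$ if $m-\frac12\log_2n\to+\infty$, and do not if $m-\frac12\log_2n\to-\infty$ (Theorem~\ref{log}). For homogeneous loops with one guard and finely rounded Gaussian coefficients, we deduce that termination over $\Q$ without termination over $\R$ is the typical behavior (Theorem~\ref{QR}).
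\end{description}

Section~\ref{prelim} defines the model and collects the known results that we use. Section~\ref{term} proves the threshold theorems, which Section~\ref{run} illustrates. Section~\ref{algo} gives the procedure, and Section~\ref{count} compares real and rational variables. Related work is discussed in Section~\ref{discus}, and Section~\ref{concl} concludes.

\section{Random Matrices and Linear Loop Programs}\label{prelim}

Inequalities between vectors are read coordinatewise, as are $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm. The map $\Pi:\R^n\to\R^p$ sends $x=(v,w)$ to $v$.

\begin{df}
Let $F$ be an $m\times n$ matrix, $A$ a $p\times n$ matrix, $b\in\R^m$ and $c\in\R^p$. A \emph{run of length $k$} of the program $P=P(A,F,b,c)$ is a solution $x_1,\dots,x_k$ of
\begin{equation}\label{runs}
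Fx_t+b\ge0\quad(1\le t\le k),\qquad \Pi x_{t+1}=Ax_t+c\quad(1\le t<k).
\end{equation}
The program \emph{terminates} if it has no infinite run. We denote by $\len(P)$ the supremum of the lengths of its runs. These notions depend on the domain of the variables, which is $\R$, $\Q$ or $\Z$.
\end{df}

\begin{df}\label{model}
Fix a subgaussian law $\nu$ on $\R$ with mean zero and variance $\sigma^2>0$.
\begin{itemize}
\item In a \emph{random assignment program}, all entries of $A,F,b,c$ are independent with law $\nu$.
\item In a \emph{random constraint program}, the entries of $F,b$ are independent with law $\nu$, while $q\ge p$, $c=0$, and $Ax=(w_1,\dots,w_p)$.
\end{itemize}
A sequence of such programs is \emph{proportional} if $(p,q,m)/n\to(\bar p,\bar q,\bar m)$ as $n\to\infty$, where $\bar p>0$ and $0<\bar m<\infty$. The value $\bar q=0$ is allowed for assignment programs.
\end{df}

When $q=p$, a random constraint program is the linear-constraint loop that can move from $v$ to $v'$ exactly when $F(v,v')+b\ge0$.

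\begin{df}
The \emph{transitions} of $P$ are the pairs $(x,x')$ with $Fx+b\ge0$ and $\Pi x'=Ax+c$. A \emph{multiphase ranking function of depth $r$} is a tuple $(f_1,\dots,f_r)$ of affine functions with the following property. For every transition there is an $i$ such that $f_i(x)\ge0$, $f_j(x)\le0$ for $j<i$, and $f_j(x)-f_j(x')\ge1$ for $j\le i$. Depth one gives the linear ranking functions. We let $\dep(P)$ be the least possible depth, or $\infty$ if there is none.
\end{df}

A rational polyhedron $\mathcal Q$ of transitions has such a function of depth $k-1$ if and only if there are no $x_1,\dots,x_{k+1}$ with $(x_1,x_1+x_2)\in\mathcal Q$ and with $(x_t,x_t+x_{t+1})$ in the recession cone of $\mathcal Q$ for $2\le t\le k$. This is proved in \cite{BDG}; see also \cite[Section 3]{Genaim}. Over $\Z$ one replaces $\mathcal Q$ by its integer hull \cite{BG}, which has the same recession cone when it is nonempty. For our programs this gives the following criterion.

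\begin{prop}[\cite{BG,BDG}]\label{chain}
Let $P$ have integer coefficients. Put $s_1=1$ and $s_t=0$ for $t>1$, and consider the system
\begin{equation}\label{diff}
Fx_t+s_tb\ge0\quad(1\le t\le k),\qquad \Pi x_{t+1}=(A-\Pi)x_t+s_tc\quad(1\le t<k).
\end{equation}
If it has no real solution, then $\dep(P)<k$. If it has an integer solution, then $\dep(P)\ge k$. Both conclusions hold in each of the three domains.
\end{prop}

We write \emph{w.h.p.}\ for ``with probability tending to one as $n\to\infty$''. The letters $C$ and $\eta$ denote large and small positive constants that do not depend on $n$ and may change from line to line. The \emph{Gaussian width} of a bounded set $K$ is $\omega(K)=\EE\sup_{z\in K}\ip gz$, where $g$ is a standard Gaussian vector, and $\omega(\emptyset)=0$.

We use Gaussian concentration, symmetrization and contraction \cite{Vershynin}, the Marchenko--Pastur law \cite{BS}, and the circular law \cite{TV}. We also use four facts, of which the first three are in \cite[Sections 4.4, 6.3, 8.6]{Vershynin} and the last is Gordon's inequality \cite{Gordon}.

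\begin{itemize}
\item[(F1)] Consider a matrix with $O(n)$ rows and columns, whose entries are independent, centered, and of subgaussian norm $O(n^{-1/2})$. Its norm is at most $C$ with probability at least $1-2e^{-n}$, and every moment of its norm is bounded.
\item[(F2)] Let $f$ have independent centered coordinates of variance one and bounded subgaussian norm. For every matrix $B\neq0$,
$$\PP\big(\|Bf\|\le\tfrac12\|B\|_{HS}\big)\le2\exp\big(-\eta\|B\|_{HS}^2/\|B\|^2\big).$$
\item[(F3)] If $f$ is a centered random vector of bounded subgaussian norm and $K$ is a nonempty subset of the unit ball, then $\EE\sup_{z\in K}|\ip fz|\le C(\omega(K)+1)$.
\item[(F4)] Let $X_{\alpha\beta}$ and $Y_{\alpha\beta}$ be continuous centered Gaussian processes on a product of two compact sets. Suppose that $\EE Y_{\alpha\beta}Y_{\alpha'\beta'}\ge\EE X_{\alpha\beta}X_{\alpha'\beta'}$, with equality when $\alpha=\alpha'$. Then $\PP(\min_\alpha\max_\beta Y\ge u)\ge\PP(\min_\alpha\max_\beta X\ge u)$ for all $u$.
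\end{itemize}

\section{Random Program Termination}\label{term}

We first find the threshold for a fixed number of iterations of the homogeneous part of a program. The main theorem follows from it. We then turn to deterministic programs with few guards.

\subsection{Unrolled Homogeneous Programs}\label{unrolled}

Fix $k\ge1$ and a proportional sequence of random programs. Put $G=F/(\sigma\sqrt n)$. Put $U=A/(\sigma\sqrt n)$ for an assignment program, and $U=A$ for a constraint program. For $z=(z_1,\dots,z_k)\in(\R^n)^k$, define
$$\cG z=(Gz_t)_{t\le k},\qquad \cU z=(Uz_t-\Pi z_{t+1})_{t<k},\qquad \err(z)^2=\|(\cG z)_-\|^2+\|\cU z\|^2 .$$
Let $M$ be the matrix obtained by stacking the \emph{guard rows} $\cG$ and the \emph{update rows} $\cU$.

\begin{thm}\label{core}
\begin{itemize}
\item[(i)] If $k\bar m<2(\bar p+k\bar q)$, then w.h.p.\ $\|\cG^\top y+\cU^\top y'\|\ge n^{-1/4}\|(y,y')\|$ for all $y\ge0$ and all $y'$.
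\item[(ii)] If $k\bar m>2(\bar p+k\bar q)$, then w.h.p.\ $\err(z)\ge n^{-1/4}\|z\|$ for all $z$.
\end{itemize}
\end{thm}

By Motzkin's transposition theorem, (i) implies that the system $\cG z>0$, $\cU z=0$ has a solution. Statement (ii) implies that the system $\cG z\ge0$, $\cU z=0$ has only the zero solution. Both conclusions survive any perturbation of $M$ of norm $O(n^{-1/2})$.

\begin{rem}
Wendel's argument changes the sign of one inequality at a time. Here a guard can only be changed at all iterations at once. Counting degrees of freedom is not enough either. If $q=0$ and $A$ is the identity, then $Fx>0$ stays true forever once it is true, whatever the count predicts.
\end{rem}

We compare $M$ with the \emph{fresh system} $M^*$. It is built in the same way, with two changes. The guard at time $t$ is a matrix $G_t$ of its own, and all random entries of $G_1,\dots,G_k,U$ are independent Gaussians of variance $1/n$. We first solve the fresh system. We then show that $M$ and $M^*$ give almost the same value to a family of convex problems. Finally we pass from approximate solutions to exact ones.

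Let $E=\ker\cU$ be the space of \emph{paths}. It has dimension $d=p+kq$. Let $Z_t:E\to\R^n$ be the map $z\mapsto z_t$, so that $\sum_tZ_t^\top Z_t=I$. One can solve $\cU z=r$ recursively, with $z_1=0$ and all inputs zero. On the event $\|U\|\le C$ this gives a bounded right inverse of $\cU$, so
\begin{equation}\label{inverse}
\dist(z,E)\le C\|\cU z\|,\qquad \|y'\|\le C\|\cU^\top y'\| .
\end{equation}

The first lemma shares the $d$ degrees of freedom equally among the $k$ iterations.

\begin{LM}\label{balance}
W.h.p.\ there are weights $\lambda_1,\dots,\lambda_k\in[1,C]$, depending only on $U$, with the following property. If $H=\sum_t\lambda_tZ_t^\top Z_t$ and $T_t=\sqrt{\lambda_t}\,Z_tH^{-1/2}$, then $\|T_t\|_{HS}^2=d/k$ for every $t$.
\end{LM}

\begin{proof}
Let $V\subset\R^p$ be spanned by the left singular vectors of $U$ with singular value at least $\eta$. For small $\eta$, w.h.p.\ $V$ has codimension at most $p/(2k^2)$. This is trivial for constraint programs. For assignment programs it holds because the Marchenko--Pastur limit of $UU^\top$ has no atom at zero. On $V$, the map $U$ has a right inverse $U^+$ of norm at most $1/\eta$.

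Let $S$ be a nonempty set of times, with least element $t_0$. Choose $z_{t_0}$ freely, choose the inputs freely at the other times of $S$, and set the remaining inputs after $t_0$ to zero. This determines the path from $t_0$ on. For $t=t_0,\dots,2$, require $\Pi z_t\in V$ and put $z_{t-1}=U^+\Pi z_t$. We obtain a subspace of $E$ of dimension at least
$$r(S)=p+|S|q-p/(2k),$$
on which $\sum_{t\in S}\|z_t\|^2\ge\gamma\|z\|^2$ for a constant $\gamma\in(0,1)$. Hence $\sum_{t\in S}Z_t^\top Z_t$ has at least $r(S)$ eigenvalues that are at least $\gamma$.

For $s\in\R^k$, let $H(s)=\sum_te^{s_t}Z_t^\top Z_t$ and $\psi(s)=\log\det H(s)-\frac dk\sum_ts_t$. The function $\psi$ is unchanged when one constant is added to all the $s_t$, so assume $\min_ts_t=0$. Then $H(s)\succeq I$. For $0<u<\max_t s_t$, the set $S_u=\{t:s_t>u\}$ is nonempty and proper, and $H(s)/\gamma$ has at least $r(S_u)$ eigenvalues that are at least $e^u$. Integrating over $u$, and using $\sum_ts_t=\int_0^\infty|S_u|\,du$, we get
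$$\psi(s)-d\log\gamma\ \ge\ \int_0^{\max s_t}\Big(r(S_u)-\frac dk|S_u|\Big)du\ \ge\ \frac p{2k}\max_ts_t .$$
Since $\psi(0)=0$ and $d/p$ is bounded, $\psi$ attains its minimum at a point with $0\le s_t\le C$. Put $\lambda_t=e^{s_t}$ there. The equation $\partial\psi/\partial s_t=0$ reads $\lambda_t\tr(Z_tH^{-1}Z_t^\top)=d/k$.
\end{proof}

\begin{prop}\label{fresh}
The following hold w.h.p.\ for the fresh system.
\begin{itemize}
\item[(i)] If $k\bar m<2(\bar p+k\bar q)$, there is $z\in E$ with $\|z\|\le C\sqrt n$ and $G_tz_t\ge1$ for all $t$.
\item[(ii)] If $k\bar m>2(\bar p+k\bar q)$, then $\err(z)\ge\eta\|z\|$ for all $z$.
\end{itemize}
\end{prop}

\begin{proof}
Condition on a matrix $U$ of bounded norm that satisfies Lemma~\ref{balance}. The map $T=(T_1,\dots,T_k)$ is an isometry from $E$ into $(\R^n)^k$. Let $g_t\in\R^n$, $h_t\in\R^m$ and $\gamma_t\in\R$ be independent standard Gaussians. For $\xi\in E$ and $y\in(\R^m)^k$, put
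\begin{align*}
Y(\xi,y)&=\sum_t\Big(\sqrt n\,\ip{y_t}{G_tT_t\xi}+\gamma_t\|y_t\|\,\|T_t\xi\|\Big),\\
X(\xi,y)&=\sum_t\Big(\|T_t\xi\|\ip{h_t}{y_t}+\|y_t\|\ip{g_t}{T_t\xi}\Big).
\end{align*}
The covariance of $Y$ at two points $(\xi,y)$ and $(\tilde\xi,\tilde y)$ exceeds that of $X$ by
$$\sum_t\big(\|y_t\|\|\tilde y_t\|-\ip{y_t}{\tilde y_t}\big)\big(\|T_t\xi\|\|T_t\tilde\xi\|-\ip{T_t\xi}{T_t\tilde\xi}\big).$$
This is nonnegative, and it vanishes if $\xi=\tilde\xi$ or $y=\tilde y$. So (F4) applies with either variable in the minimum, and also with $-Y$ in place of $Y$. On bounded sets the terms with $\gamma_t$ are w.h.p.\ $o(\sqrt n)$.

Let $\xi_0=T^\top g$, a standard Gaussian vector in $E$. Both $\|T_t\xi_0\|^2$ and $\ip{g_t}{T_t\xi_0}$ have mean $d/k$ and variance $O(n)$, so w.h.p.\ both equal $d/k+o(n)$. Likewise $\|\xi_0\|^2=d+o(n)$ and $\|(h_t)_\pm\|^2=m/2+o(n)$.

(i) For every unit vector $y\ge0$,
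$$X\Big(\frac{\xi_0}{\|\xi_0\|},y\Big)\ge\frac1{\|\xi_0\|}\sum_t\|y_t\|\Big(\frac dk-\sqrt{\frac dk}\sqrt{\frac m2}-o(n)\Big)\ge\eta\sqrt n .$$
By (F4), w.h.p.\ $\max_{\|\xi\|\le1}\sum_t\ip{y_t}{G_tT_t\xi}\ge\eta\|y\|$ for all $y\ge0$. On the standard simplex we have $\|y\|\ge(km)^{-1/2}$. The minimax theorem then gives $\xi$ with $\|\xi\|\le1$ and $G_tT_t\xi\ge\eta(km)^{-1/2}$ for all $t$. Take $z=C\sqrt n\,H^{-1/2}\xi$.

(ii) Let $\xi$ range over the unit sphere, and $y$ over the nonnegative vectors with $\|y_t\|=1$ for every $t$. Since $T^\top T=I$, we have $\sum_t\ip{g_t}{T_t\xi}=\sum_t\ip{T_t\xi_0}{T_t\xi}$. Choosing $y_t$ proportional to $(h_t)_+$ gives
$$X(\xi,y)\ge\sum_t\|T_t\xi\|\Big(\sqrt{\frac m2}-\sqrt{\frac dk}-o(\sqrt n)\Big)\ge\eta\sqrt n .$$
By (F4) applied to $-Y$, w.h.p.\ $\sum_t\|(G_tT_t\xi)_-\|\ge\eta\|\xi\|$ for all $\xi$. Taking $\xi=H^{1/2}z$ proves the claim for $z\in E$. It extends to all $z$ by \eqref{inverse} and (F1).
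\end{proof}

We now introduce the convex problems. Fix two smooth convex functions from $\R$ to $[0,\infty)$ with bounded second and third derivatives. For a row $e$, let $\ell_e$ be the first function if $e$ is a guard row and the second if $e$ is an update row. Let $g\in(\R^n)^k$ be either zero or a standard Gaussian vector independent of the matrices. Define
$$L_M(z)=\tfrac12\|z\|^2-\ip gz+\sum_e\ell_e\big((Mz)_e\big),\qquad \Phi(M)=\min_zL_M(z).$$

\begin{prop}\label{transfer}
$\EE\,\Phi(M)-\EE\,\Phi(M^*)=o(n)$.
\end{prop}

The proof needs the derivatives of $\Phi$ and two lemmas. Until it is complete, constants may depend on the $\ell_e$. For an arbitrary matrix $M$, let $z$ be the minimizer, let $y_e=\ell_e'((Mz)_e)$, and let $D$ be the diagonal matrix with entries $\ell_e''((Mz)_e)$. From $L_M(z)\le L_M(0)$ and $(\ell_e')^2\le C\ell_e$ we obtain
\begin{equation}\label{apriori}
\|z\|^2+\|y\|^2\le C\big(\text{number of rows}+\|g\|^2\big).
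\end{equation}
Put $B=D^{1/2}M$ and
$$R=(I+B^\top B)^{-1},\qquad S=D-DMRM^\top D=D^{1/2}(I+BB^\top)^{-1}D^{1/2}.$$
The norms of $R$, $S$ and $DMR$ are bounded independently of $M$.

The equation $z-g+M^\top y=0$ defines $z$ as a smooth function of $M$. Along a line $M+sN$, its derivative at $s=0$ is $\dot z=-R(N^\top y+M^\top DNz)$. We have $\Phi'=\ip y{Nz}$, and therefore
\begin{equation}\label{second}
\Phi''=\ip{Nz}{SNz}-\ip{N^\top y}{RN^\top y}-2\ip{Nz}{DMRN^\top y}.
\end{equation}
The point $z+s\dot z$ is within $O(s^2)$ of the minimizer for $M+sN$. Hence $\Phi(M+sN)=L_{M+sN}(z+s\dot z)+O(s^4)$. With $\dot r=Nz+M\dot z$, this gives $\Phi'''=\sum_e\ell_e'''\,\dot r_e^3+6\ip{D\dot r}{N\dot z}$, and so
\begin{equation}\label{third}
|\Phi'''|\le C(1+\|M\|)^3\big(\|N\|+\|Nz\|+\|N^\top y\|\big)^3 .
\end{equation}

A row of $M$ is indexed by $(t,i)$, where $i$ is a guard or an assignment. A column is indexed by $(t,j)$, where $j$ is a variable. Every random entry lies in a position $((t,i),(t,j))$, and we call $(i,j)$ its \emph{label}. We group the row and column indices into \emph{sites}, each of which contains all the time copies of its members:
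\begin{itemize}
\item each guard forms a site;
\item the $j$th assigned variable and the $j$th assignment form a site, which in a constraint program also contains the $j$th input;
\item each remaining input forms a site.
\end{itemize}
A site has at most $3k$ indices. Every nonzero deterministic entry of $M$ joins a row and a column of the same site.

\begin{LM}\label{moments}
Let the random entries of $G$ and $U$ be independent, centered, and of subgaussian norm $O(n^{-1/2})$, but not necessarily identically distributed. Then every moment of every coordinate of $z$ and $y$ is bounded, uniformly in $n$ and in the coordinate.
\end{LM}

\begin{proof}
Fix a site $\Sigma$. Let $M^\circ$ be obtained from $M$ by replacing with zero all random entries in the rows and columns of $\Sigma$. Let $z^\circ,y^\circ$ be the corresponding vectors. The matrix $\Delta=M-M^\circ$ is independent of $(M^\circ,g)$. The problem for $M^\circ$ splits into one on $\Sigma$ and one on its complement. By \eqref{apriori}, the quantities
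$$\|z^\circ_\Sigma\|,\qquad \|y^\circ_\Sigma\|,\qquad \|z^\circ\|/\sqrt n,\qquad \|y^\circ\|/\sqrt n$$
have bounded moments. By (F1), so do $\|M\|$ and $\|\Delta\|$.

Given $(M^\circ,g)$, each coordinate of $\Delta z^\circ$ in a row of $\Sigma$ is subgaussian with norm $O(\|z^\circ\|/\sqrt n)$. The other coordinates form a vector of norm at most $\|\Delta\|\,\|z^\circ_\Sigma\|$. So $\|\Delta z^\circ\|$ has bounded moments, and in the same way so does $\|\Delta^\top y^\circ\|$. Since $L_M$ is $1$-strongly convex and $\nabla L_{M^\circ}(z^\circ)=0$,
$$\|z-z^\circ\|\le\|\nabla L_M(z^\circ)\|\le\|\Delta^\top y^\circ\|+C\|M\|\,\|\Delta z^\circ\| .$$
Also $\|y-y^\circ\|\le C\|M\|\,\|z-z^\circ\|+C\|\Delta z^\circ\|$. Thus $z_\Sigma$ and $y_\Sigma$ have bounded moments.
\end{proof}

The next lemma is the reason why reusing the guard has no effect. For $s\in[0,1]$, let $M_s$ be the Gaussian system whose guard at time $t$ is $\sqrt s\,G_0+\sqrt{1-s}\,G_t$, where $G_0$ is one more independent Gaussian matrix. Thus $M_0=M^*$, and $M_1$ is $M$ with Gaussian entries. Write $R_{tt'}$ for the $n\times n$ block of $R$ between the columns at times $t$ and $t'$. Write $S_{tt'}$ for the $m\times m$ block of $S$ between the guard rows at these times.

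\begin{LM}\label{traces}
Fix $C_0$ and $t\ne t'$. Define $R$ and $S$ from $M_s$ and an arbitrary diagonal matrix $D$ with entries in $[0,C_0]$. Then
$$\frac1n\sup_D\big(|\tr R_{tt'}|+|\tr S_{tt'}|\big)\longrightarrow0$$
in probability, uniformly in $s$.
\end{LM}

\begin{proof}
First fix $D$, and replace the inverses in $R$ and $S$ by a fixed power of $B^\top B$ or $BB^\top$. The trace becomes a sum over walks of bounded length that alternate between rows and columns. Each walk goes from an index at time $t$ to the same index at time $t'$. Its term is a bounded weight times the product of the entries of $M_s$ along the walk.

Give a \emph{clock} to each index. Rows at time $t$ and input columns at time $t$ have clock $t$. Columns of assigned variables at time $t$ have clock $t-1$. A step along a deterministic entry preserves the clock. A step from a row to a column along a random entry changes it by $0$ or $-1$, depending only on the label. The reverse step makes the opposite change.

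Consider a walk with $a$ random steps whose term has nonzero expectation. That expectation is $O(n^{-a/2})$. Entries with different labels are independent and centered, so each label that occurs does so at least twice. The sites visited, with these labels as edges, form a connected multigraph with at most $\lfloor a/2\rfloor$ edges. If it had more than $a/2$ vertices, it would be a tree. The walk returns to its initial site, so it would cross each edge equally often in both directions, and its clock would return to its initial value. This contradicts $t\ne t'$. Hence the walk visits at most $a/2$ sites. There are $O(n^{a/2})$ such walks, so the expected trace is $O(1)$.

Now approximate $1/(1+x)$ uniformly by a polynomial on a large interval, and use (F1) to discard the event that the spectrum of $B^\top B$ leaves this interval. We obtain $\EE\tr R_{tt'}=o(n)$ and $\EE\tr S_{tt'}=o(n)$, uniformly in $D$ and $s$.

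Since $\|BR\|\le\frac12$, the map $B\mapsto R$ is $1$-Lipschitz for the Hilbert--Schmidt norm. The same holds for $B\mapsto(I+BB^\top)^{-1}$. A block trace is $O(\sqrt n)$-Lipschitz, and $M_s$ is an $O(n^{-1/2})$-Lipschitz function of independent standard Gaussians. So each of the two traces deviates from its mean by $\varepsilon n$ with probability at most $2e^{-\eta\varepsilon^2n^2}$. There are only $e^{O(n)}$ matrices $D$ for which the entries of $D^{1/2}$ are multiples of $\varepsilon$, and we take a union bound over them. When $\|M_s\|\le C$, rounding $D^{1/2}$ to this grid changes the traces by $O(\varepsilon n)$. As $\varepsilon$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{transfer}]
We replace the random entries of $G$ and $U$ by Gaussians, one label $(i,j)$ at a time. Changing this entry moves $M$ in the direction of the matrix $N$ that has $n^{-1/2}$ in the positions $((t,i),(t,j))$ and zero elsewhere. Expand $\Phi$ to second order around the value zero of the entry. The first two moments of the two laws agree, so only the integral remainders can differ in expectation. They involve $\Phi'''$ at matrices in which the entry is multiplied by a number in $[0,1]$, and Lemma~\ref{moments} applies to these matrices. By \eqref{third} and H\"older's inequality, each replacement changes $\EE\,\Phi$ by $O(n^{-3/2})$. Hence $\EE\,\Phi(M)-\EE\,\Phi(M_1)=O(\sqrt n)$.

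In $M_s$, two guard entries with the same label and different times have covariance $s/n$. No other covariance depends on $s$. Gaussian integration by parts gives
$$\frac d{ds}\EE\,\Phi(M_s)=\frac1{2n}\sum_{t\ne t'}\EE\sum_{i,j}\frac{\partial^2\Phi}{\partial M_{(t,i),(t,j)}\,\partial M_{(t',i),(t',j)}}(M_s),$$
where $i$ runs over the guards. Let $y_t$ be the part of $y$ in the guard rows at time $t$. By polarizing \eqref{second}, the inner sum equals
$$\ip{z_t}{z_{t'}}\tr S_{tt'}-\ip{y_t}{y_{t'}}\tr R_{tt'}-\ip{y_{t'}}{(DM_sR)_{tt'}z_t}-\ip{y_t}{(DM_sR)_{t't}z_{t'}} .$$
By \eqref{apriori}, its absolute value is at most $C(n+\|g\|^2)(1+|\tr R_{tt'}|+|\tr S_{tt'}|)$. The matrix $D$ depends on $M_s$ and $g$, but Lemma~\ref{traces} is uniform in $D$, and the traces are always $O(n)$. So the derivative is $o(n)$, uniformly in $s$.
\end{proof}

One more lemma is needed to repair approximate solutions. It shows that a certificate of infeasibility cannot be concentrated on a few rows. Let $\pi_E$ be the orthogonal projection onto $E$.

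\begin{LM}\label{sparse}
There are $\rho,\eta>0$ such that w.h.p.\ $\|\pi_E\,\cG^\top y\|\ge\eta\|y\|$ for every $y$ with at most $\rho n$ nonzero coordinates.
\end{LM}

\begin{proof}
For $a\in\R^k$ let $Z_a=\sum_ta_tZ_t$, so that $\|Z_a\|\le\|a\|$. We claim that w.h.p.\ $\|Z_a\|_{HS}^2\ge\eta n\|a\|^2$ for all $a$. It suffices to prove this for $Z_a\Theta$, where $\Theta$ is some linear map into $E$ of bounded norm.

For a constraint program, let $\Theta$ send a sequence of $k$ input vectors to the path that has these inputs and satisfies $\Pi z_1=0$. Looking only at the input coordinates, we get $\|Z_a\Theta\|_{HS}^2\ge q\|a\|^2$, and $q\ge n/2$.

For an assignment program, let $\tilde U=\Pi^\top U$ and $\Theta x=(\tilde U^{t-1}x)_{t\le k}$. Then $Z_a\Theta=Q_a(\tilde U)$, where $Q_a(\zeta)=\sum_ta_t\zeta^{t-1}$. By Schur's inequality, $\|Q_a(\tilde U)\|_{HS}^2\ge\sum_\zeta|Q_a(\zeta)|^2$, where $\zeta$ runs over the eigenvalues of the $p\times p$ matrix $U\Pi^\top$. By the circular law and (F1), this quadratic form in $a$, divided by $p$, converges in probability to the mean of $|Q_a|^2$ on a disc. The limit is positive definite, which proves the claim.

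Condition on $U$, and fix a unit vector $y$. Let $f_i$ be the $i$th row of $F/\sigma$, and let $a(i)=(y_{t,i})_{t\le k}$. Then
$$\pi_E\,\cG^\top y=n^{-1/2}\sum_iZ_{a(i)}^\top f_i .$$
As a linear function of $(f_1,\dots,f_m)$, this has Hilbert--Schmidt norm at least $\eta$ and operator norm at most $n^{-1/2}$. By (F2), its norm is at least $\eta/2$ except with probability $2e^{-\eta'n}$, where $\eta'>0$ is a constant. For any fixed mesh, the unit vectors with at most $\rho n$ nonzero coordinates have a net of size $\exp(O(\rho\log(1/\rho))n)$. For small $\rho$, a union bound and the estimate $\|G\|\le C$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
Let $\Lambda$ be a large constant. In this proof $C$ and $\eta$ do not depend on $\Lambda$. Let $\varphi(r)$ be the average of $\Lambda(r+u)_-^2$ over a smooth probability density for $u$ supported in $[0,1/\Lambda]$. This function is smooth and convex, its second and third derivatives are bounded, and
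$$\max\big(0,\ \tfrac\Lambda2r_-^2-\tfrac1\Lambda\big)\le\varphi(r)\le\Lambda r_-^2 .$$
On update rows we always take $\ell_e(r)=\Lambda r^2/2$.

(i) Take $g=0$, and $\ell_e(r)=\varphi(r-1)$ on guard rows. Then $0\le\Phi\le\Lambda km$, and $\Phi(M^*)\le Cn$ w.h.p.\ by Proposition~\ref{fresh}(i). Proposition~\ref{transfer} gives $\EE\,\Phi(M)\le Cn+o(n)$. So $\Phi(M)\le\sqrt\Lambda\,n$ with probability at least $1-C/\sqrt\Lambda-o(1)$. On this event the minimizer satisfies
$$\|z\|^2\le2\sqrt\Lambda\,n,\qquad \|(\cG z-1)_-\|^2+\|\cU z\|^2\le\delta^2n,\qquad\text{where }\delta^2=C/\sqrt\Lambda .$$

Suppose that a unit vector $(y,y')$ with $y\ge0$ has $\|\cG^\top y+\cU^\top y'\|<n^{-1/4}$. By \eqref{inverse} we have $\|y\|\ge\eta$. Pairing with $z$ gives
$$n^{-1/4}\|z\|\ge\ip y{\cG z}+\ip{y'}{\cU z}\ge\|y\|_1-\delta\sqrt n ,$$
so $\|y\|_1\le2\delta\sqrt n$ for large $n$. After removing the $\lfloor\rho n\rfloor$ largest coordinates of $y$, the rest has norm at most $\|y\|_1/\sqrt{\rho n}\le2\delta/\sqrt\rho$. For large $\Lambda$, Lemma~\ref{sparse} therefore bounds $\|\pi_E\,\cG^\top y\|$ below by a positive constant. But $\pi_E\,\cU^\top=0$, so $\|\pi_E\,\cG^\top y\|<n^{-1/4}$, a contradiction. Thus (i) fails with probability at most $C/\sqrt\Lambda+o(1)$, and $\Lambda$ is arbitrarily large.

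(ii) Set aside $m'=\lfloor\varepsilon n\rfloor$ guards, with $\varepsilon>0$ so small that the others still satisfy the hypothesis. For the moment let $M$, $M^*$ and $\err$ refer to these other guards only. Put
$$K=\{z:\|z\|=1,\ \err(z)\le n^{-1/4}\}.$$
We show that $K$ is small, and then that the reserved guards eliminate it.

Take $g$ Gaussian, and $\ell_e=\varphi$ on guard rows. We always have $\Phi\ge-\|g\|^2/2$. On the event of Proposition~\ref{fresh}(ii), which is independent of $g$, we have $\Phi(M^*)\ge-\|g\|^2/(2\Lambda\eta^2)-km/\Lambda$. Hence $\EE\,\Phi(M)\ge-Cn/\Lambda-o(n)$ by Proposition~\ref{transfer}. On the other hand, evaluate $L_M$ on the dilated set $\omega(K)K$, or at $0$ if $K$ is empty. Averaging over $g$ gives
$$\EE[\Phi(M)\mid M]\le-\omega(K)^2\big(\tfrac12-\Lambda n^{-1/2}\big).$$
Since $\Lambda$ is arbitrary, $\EE\,\omega(K)^2=o(n)$.

Let $f_1,\dots,f_{m'}$ be the reserved rows of $F/\sigma$. They are independent of $K$. Put $W(z)=\sum_t\sum_{i\le m'}\ip{f_i}{z_t}_-$. The variable $\ip{f_i}{z_t}$ is centered, has variance $\|z_t\|^2$, and has fourth moment at most $C\|z_t\|^4$. By H\"older's inequality, $\EE\ip{f_i}{z_t}_-\ge\eta\|z_t\|$, so $\EE W(z)\ge\eta m'$ for every fixed unit vector $z$. Given a nonempty $K$, symmetrization, contraction and (F3), applied for each $t$, yield
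$$\EE\sup_{z\in K}|W(z)-\EE W(z)|\le C\sqrt{m'}\,(\omega(K)+1).$$
The right side has expectation $o(n)$. So w.h.p.\ $W\ge\eta m'/2$ on $K$. By the Cauchy--Schwarz inequality, the reserved guards then give every $z\in K$ an error of at least $W(z)/\sqrt{km'n}$, which is bounded below by a positive constant. Unit vectors outside $K$ already have error greater than $n^{-1/4}$.
\end{proof}

\subsection{The Threshold for Termination of Linear Programs}

We can now state the main result.

\begin{thm}\label{main}
Consider a proportional sequence of random assignment programs or of random constraint programs $P$. Let the variables range over $\R$ or, if $\nu$ is supported on the integers, over any of $\R$, $\Q$, $\Z$.
\begin{itemize}
\item[(a)] If $\bar m<2\bar q$, then w.h.p.\ $P$ does not terminate.
\item[(b)] If $\bar m>2\bar q$, put $\kappa=2\bar p/(\bar m-2\bar q)$. Then w.h.p.\ $P$ terminates and
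$$\lceil\kappa\rceil-1\le\len(P)\le\lfloor\kappa\rfloor .$$
In particular $\len(P)=\lfloor\kappa\rfloor$ w.h.p.\ when $\kappa$ is not an integer.
\item[(c)] In case (b), if $P$ is an assignment program with integer coefficients, then w.h.p.\ the same bounds hold for $\dep(P)$.
\end{itemize}
\end{thm}

The infinite runs in (a) are geometric nontermination arguments in the spirit of \cite{LH2}. Let $\lambda_A=n(1+\sum_{i,j}|A_{ij}|)$, and consider the linear system
\begin{equation}\label{ray}
Au=\lambda_A\Pi u,\qquad Fu\ge1 .
\end{equation}

\begin{LM}\label{geom}
If \eqref{ray} has a real solution, then $P$ has an infinite run. If the coefficients are integers, the run can be taken over $\Z$. For a proportional sequence with $\bar m<2\bar q$, the system \eqref{ray} is solvable w.h.p.
\end{LM}

\begin{proof}
Let $x_t^\circ$ be obtained from $x_1^\circ=0$ by iterating the assignment with all inputs zero, ignoring the guard. Then $\|x_t^\circ\|\le\|c\|\lambda_A^t$. For a large integer $N$, the sequence $x_t=x_t^\circ+N\lambda_A^tu$ obeys the assignment and satisfies every guard strictly. With integer coefficients we can take $u$ rational, and then integral after scaling.

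Split $A=(A_v\ A_w)$ and $F=(F_v\ F_w)$ according to $x=(v,w)$. The equation in \eqref{ray} holds for $u=(\Theta w,w)$, where $\Theta=(\lambda_AI-A_v)^{-1}A_w$ has norm at most $1/(n-1)$. So we need a solution of $(F_w+F_v\Theta)w>0$. Apply Theorem~\ref{core}(i) with $k=1$ to the $m\times q$ guard matrix $F_w$. There are no update rows, and the hypothesis is $\bar m<2\bar q$. After normalization, the perturbation $F_v\Theta$ has norm $O(1/n)$ w.h.p., so a solution exists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (a) is Lemma~\ref{geom}. For (b) and (c), note that $k\bar m-2(\bar p+k\bar q)$ has the sign of $k-\kappa$.

Let $k=\lfloor\kappa\rfloor+1$. Append $b$ to $F$ and $c$ to $A$ as the columns of one more input. This gives the matrices of a random program of the same kind with $n+1$ variables, and Theorem~\ref{core}(ii) applies to them. Put $\theta=\sigma\sqrt{n+1}$ for assignment programs and $\theta=1$ for constraint programs. A real solution of \eqref{runs} gives a nonzero vector $z_t=\theta^{-t}(x_t,1)$ with $\err(z)=0$. So w.h.p.\ there is none, and $\len(P)<k$. For an assignment program, a real solution of \eqref{diff} gives a nonzero vector $z_t=\theta^{-t}(x_t,s_t)$ with
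$$\cG z\ge0,\qquad Uz_t-\Pi z_{t+1}=\theta^{-1}\Pi z_t .$$
Then $\err(z)\le\|z\|/\theta$, which is also excluded w.h.p. By Proposition~\ref{chain}, $\dep(P)<k$.

Now let $k=\lceil\kappa\rceil-1$. We may assume $k\ge1$. By Theorem~\ref{core}(i), after rescaling each time step, w.h.p.\ the system
$$Fu_t>0\quad(t\le k),\qquad \Pi u_{t+1}=Au_t\quad(t<k)$$
has a solution. With integer coefficients it has an integer solution. Adding a large integer multiple of it to the sequence $x_t^\circ$ of Lemma~\ref{geom} gives a solution of \eqref{runs}. So $\len(P)\ge k$.

For an assignment program, replacing $A$ by $A-\Pi$ changes $M$ by $O(n^{-1/2})$ in norm. The last system is therefore also solvable with $A-\Pi$ in place of $A$. The equations of \eqref{diff} have an integer solution, obtained by starting from $x_1=0$ with zero inputs. Adding a large multiple of the strict homogeneous solution gives an integer solution of \eqref{diff}. So $\dep(P)\ge k$.
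\end{proof}

The runs that we constructed satisfy the guards strictly. Parts (a) and (b) therefore hold for the guard $Fx+b>0$ as well.

\begin{cor}\label{rank}
Fix $r\ge1$, and consider a proportional sequence of random assignment programs with integer coefficients. In each of the three domains, w.h.p.\ the program has a multiphase ranking function of depth $r$ if $\bar m>2\bar q+2\bar p/(r+1)$, and has none if $\bar m<2\bar q+2\bar p/(r+1)$.
\end{cor}

\begin{proof}
The two conditions are the hypotheses of Theorem~\ref{core}(ii) and (i) for $k=r+1$. The bounds on $\dep(P)$ in the preceding proof used nothing else.
\end{proof}

\subsection{Deterministic Programs with Few Guards}

When $q=0$, Theorem~\ref{main} shows that any positive proportion of guards forces termination. For Gaussian coefficients we can find the actual number needed.

\begin{thm}\label{log}
Let $P$ be a random assignment program over $\R$ with $q=0$, standard Gaussian coefficients, and $m=m(n)\ge1$ guards. If $2^m/\sqrt n\to\infty$, then w.h.p.\ $P$ terminates. If $2^m/\sqrt n\to0$, then w.h.p.\ it does not. The same holds for the homogeneous program $\textsf{while}\ (Fx>0)\ \{x:=Ax\}$.
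\end{thm}

The matrix $A$ has about $\sqrt{2n/\pi}$ real eigenvalues on average \cite{EKS}, and each real eigenline passes all the guards with probability $2^{1-m}$. These events are correlated when the eigenvalues are close, so we need many eigenvalues that are well separated.

\begin{LM}\label{separated}
Let $A$ be an $n\times n$ standard Gaussian matrix, and let $L\to\infty$ with $L=o(\sqrt n)$. W.h.p.\ $A$ has at least $\sqrt n/L^2$ real eigenvalues that are greater than $1$ and at mutual distance at least $1$.
\end{LM}

\begin{proof}
Let $a$ be the last row of $A$. Let $B$ and $J$ consist of the first $n-1$ rows of $A$ and of the identity. For fixed $\lambda$, the kernel of $B-\lambda J$ is almost surely a line. Let $u(\lambda)$ be its unit vector, oriented by the cofactors. It depends only on $B$, and $\det(A-\lambda I)$ has the sign of $\ip a{u(\lambda)}-\lambda u_n(\lambda)$. We claim that, for distinct $\lambda,\mu\in[0,\sqrt n/2]$,
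\begin{equation}\label{overlap}
\EE|\lambda u_n(\lambda)|\le C,\qquad |\lambda-\mu|\ \EE|\ip{u(\lambda)}{u(\mu)}|\le C .
\end{equation}

By the Kac--Rice formula \cite{AW}, for every function $h(B,u)\ge0$ that is even in $u$, the expectation of $h(B,u(\lambda))$ is a constant times
\begin{equation}\label{KR}
\int_{\|u\|=1}e^{\lambda^2u_n^2/2}\ \EE\Big[h(B,u)\,\big|\det\big((B-\lambda J)|_{u^\perp}\big)\big|\ \Big|\ Bu=\lambda Ju\Big]\,du .
\end{equation}
The constant is determined by taking $h=1$. Write $u=(\sqrt{1-s^2}\,e,\,s)$ with $e\in\R^{n-1}$ a unit vector. Take an orthonormal basis $e_1,\dots,e_{n-2},e$ of $\R^{n-1}$, and the basis $(e_1,0),\dots,(e_{n-2},0),(se,-\sqrt{1-s^2})$ of $u^\perp$. In these bases $J|_{u^\perp}$ is $J_s=\diag(1,\dots,1,s)$, and $B|_{u^\perp}$ is a standard Gaussian matrix $\Gamma$ independent of $Bu$.

Let $\delta_\lambda$ be the distance from the last row of $\Gamma-\lambda J_s$ to the span of its other rows. The determinant in \eqref{KR} has absolute value $V_\lambda\delta_\lambda$, where the volume $V_\lambda$ of those other rows does not depend on $s$. Given the first $n-2$ rows of $\Gamma$, each of $\delta_\lambda$ and $\delta_\mu$ is the absolute value of a Gaussian with variance one and mean at most $\sqrt n|s|$ in absolute value. So, conditionally,
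$$\EE\delta_\lambda\ge\sqrt{2/\pi},\qquad \EE\delta_\lambda\delta_\mu\le1+ns^2,\qquad \lambda|s|\,\EE\delta_\lambda\le1+ns^2 .$$
The vector $u(\mu)$ is proportional to $u+y$, where $y\in u^\perp$ solves $(\Gamma-\mu J_s)y=(\mu-\lambda)\sqrt{1-s^2}\,e$. This $y$ is orthogonal to the first $n-2$ rows of $\Gamma-\mu J_s$, so $\|y\|\delta_\mu=|\mu-\lambda|\sqrt{1-s^2}$. Moreover $|\ip u{u(\mu)}|\le1/\|y\|$. The factor $\EE V_\lambda$ cancels in the normalization of \eqref{KR}, and both left sides of \eqref{overlap} are at most
$$C\,\frac{\int_{-1}^1(1+ns^2)(1-s^2)^{(n-4)/2}e^{ns^2/8}\,ds}{\int_{-1}^1(1-s^2)^{(n-3)/2}\,ds}.$$
Both integrals are of order $n^{-1/2}$. This proves \eqref{overlap}.

Let $N=\lfloor\sqrt n/(6L)\rfloor$. For $2\le j\le2N+1$, put $\zeta_j=\ip a{u(jL)}-jL\,u_n(jL)$. For $1\le j\le N$, let $I_j$ be the indicator of $\zeta_{2j}\zeta_{2j+1}<0$. If $I_j=1$, there is an eigenvalue between $2jL$ and $(2j+1)L$. So it suffices to bound $\sum_jI_j$ from below.

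Given $B$, the $\zeta_j$ are jointly Gaussian with variance one. By \eqref{overlap}, their conditional means $\beta_j$ satisfy $\EE|\beta_j|\le C$, and their correlations have expected absolute value at most $C/L$. The conditional law of any four of them is therefore at expected total variation distance $O(1/L)$ from the product of its marginals. Let $\pi_j$ be the probability of $I_j=1$ under the product law. By Chebyshev's inequality, $\frac1N\sum_j(I_j-\pi_j)\to0$ in probability.

Fix $\varepsilon>0$. By Markov's inequality, with probability at least $1-\varepsilon$, at least half of the indices $j$ satisfy $|\beta_{2j}|+|\beta_{2j+1}|\le4C/\varepsilon$. For these indices $\pi_j$ is bounded below in terms of $\varepsilon$ alone. Hence $\sum_jI_j\ge\eta(\varepsilon)N\ge\sqrt n/L^2$ with probability at least $1-\varepsilon-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{log}]
Put $\hat A=\left(\begin{smallmatrix}A&c\\0&1\end{smallmatrix}\right)$ and $\hat F=(F\ b)$. In the homogeneous case put $\hat A=A$ and $\hat F=F$. Almost surely $\hat A$ has simple spectrum and no complex eigenvector in $\ker\hat F$. The closed convex cone $\{x:\hat F\hat A^tx\ge0\text{ for all }t\ge0\}$ is then pointed, and it is invariant under $\hat A$. If there is an infinite run, this cone is nonzero. By the Perron--Frobenius theorem for cones, it contains an eigenvector. Now $\hat F$ is independent of $\hat A$, and the expected number of real eigenvalues is $O(\sqrt n)$ \cite{EKS}. So an infinite run exists with probability $O(2^{-m}\sqrt n)$. This proves the first assertion.

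Suppose that $2^m/\sqrt n\to0$. Adding guards can only remove runs, so we may assume that $m\to\infty$. It suffices to find an eigenvector $u$ with eigenvalue greater than $1$ and $Fu>0$. Then $u$ starts an infinite run of the homogeneous program, and $(I-A)^{-1}c$ plus a large multiple of $u$ starts one of $P$.

Condition on the spectrum of $A$, and choose a largest set of real eigenvalues greater than $1$ at mutual distance at least $1$. Let $N$ be its size. Let $X$ count those of its members that have an eigenvector with $Fu>0$, so that $\EE X=2^{1-m}N$. By Lemma~\ref{separated} with $L=(2^{-m}\sqrt n)^{1/3}$, w.h.p.\ the spectrum is such that $\EE X\ge L\to\infty$.

Take two of the chosen eigenvalues $\lambda,\mu$. The matrix $A$ has a real Schur form that begins with the block $\left(\begin{smallmatrix}\lambda&\tau\\0&\mu\end{smallmatrix}\right)$. The Jacobian of the Schur decomposition does not involve $\tau$ \cite{Edelman}. Hence, given the spectrum, $|\tau|$ is the absolute value of a standard Gaussian. The angle $\vartheta\le\pi/2$ between the two eigenlines satisfies $\cot\vartheta=|\tau|/|\lambda-\mu|$. Given $A$, both eigenvalues are counted by $X$ with probability
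$$2^{1-m}\Big[\big(1-\tfrac\vartheta\pi\big)^m+\big(\tfrac\vartheta\pi\big)^m\Big]\le4^{1-m}\cosh(m\cot\vartheta),$$
where we used $1-2\vartheta/\pi\le\cot\vartheta$.

If $|\lambda-\mu|\ge m^2$, the mean of the right side over $\tau$ is at most $4^{1-m}e^{1/(2m^2)}$. There are at most $2m^2N$ other ordered pairs. For these, $|\tau|\le\sqrt m$ implies $\vartheta\ge1/(2\sqrt m)$, so the mean of the left side is $O(2^{-m}e^{-\eta\sqrt m})$. Altogether
$$\EE X^2\le(1+o(1))\big((\EE X)^2+\EE X\big).$$
Thus $X>0$ w.h.p.
\end{proof}

\section{Running Example}\label{run}

Theorem~\ref{main} predicts the behavior of a large random program from its three dimensions alone.

\begin{ex}
Let the coefficients be uniform integers between $-10$ and $10$, and consider assignment programs with $\bar p=0.6$, $\bar q=0.4$ and $\bar m=1.05$. The following statements hold w.h.p.

\medskip\noindent\textbf{Step 1: Compare guards and inputs.} Since $1.05>2\cdot0.4$, the program terminates.

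\medskip\noindent\textbf{Step 2: Find the longest run.} Four iterations impose $4.2n$ inequalities on $2.2n$ degrees of freedom, a ratio below two. Five iterations impose $5.25n$ inequalities on $2.6n$ degrees of freedom, a ratio above two. Accordingly $\kappa=4.8$. Some integer run has four iterations, and no real run has five.

\medskip\noindent\textbf{Step 3: Find the ranking depth.} A search for multiphase ranking functions fails at depths one, two and three, and succeeds at depth four.
\end{ex}

Table~\ref{tab} shows the other phases for the same $\bar p$ and $\bar q$. They accumulate at the threshold $\bar m=0.8$.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$\bar m$&$(0,0.8)$&$\cdots$&$(1.04,1.1)$&$(1.1,1.2)$&$(1.2,1.4)$&$(1.4,2)$&$(2,\infty)$\\\hline
$\len(P)=\dep(P)$&$\infty$&$\cdots$&$4$&$3$&$2$&$1$&$0$\\\hline
\end{tabular}
\caption{Limiting values given by Theorem \ref{main} for $\bar p=0.6$ and $\bar q=0.4$.}\label{tab}
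\end{table}

\section{A Procedure to Check Termination}\label{algo}

The proof of Theorem~\ref{main} provides certificates on both sides of the threshold, and linear programming finds them. The procedure takes any program $P(A,F,b,c)$ with integer coefficients.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\begin{enumerate}
\item If system \eqref{ray} has a rational solution, return \textsc{nonterminating}.
\item If system \eqref{runs} with $k=n$ has no rational solution, return \textsc{terminating}.
\item Otherwise return \textsc{unknown}.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{thm}\label{proc}
The procedure runs in polynomial time. On every program with integer coefficients, any answer other than \textsc{unknown} is correct over $\R$, $\Q$ and $\Z$. For a proportional sequence of random assignment or constraint programs with integer coefficients and $\bar m\ne2\bar q$, the probability of \textsc{unknown} tends to zero.
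\end{thm}

\begin{proof}
Both systems have polynomial size. The first answer is correct by Lemma~\ref{geom}. The second is correct because a rational linear system without rational solutions has no real ones. If $\bar m<2\bar q$, the first test succeeds w.h.p.\ by Lemma~\ref{geom}. If $\bar m>2\bar q$, the second succeeds w.h.p.\ by Theorem~\ref{main}(b).
\end{proof}

No algorithm for integer termination can avoid the third answer altogether, since these programs include all linear-constraint loops, for which the problem is undecidable \cite{ZZG}.

\section{Variables Over Countable Sets}\label{count}

In Theorem~\ref{main} the domain of the variables plays no role. For deterministic loops with one guard the situation is the opposite. Corollary 6.1 of \cite{RMM} gives such a loop that terminates over $\Q$ and not over $\R$; see also \cite{Braverman}. We show that this is typical when the dimension and the coefficients are large.

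\begin{thm}\label{QR}
Let $A^\circ$ be an $n\times n$ standard Gaussian matrix, and let $f^\circ$ be an independent standard Gaussian vector. Obtain $A$ and $f$ by rounding the entries of $HA^\circ$ and $Hf^\circ$ to the nearest integer. Let $\pi(n,H)$ be the probability that
$$\textsf{while}\ (\ip fx>0)\ \{x:=Ax\}$$
terminates over $\Q$ but not over $\R$. Then $\lim_{n\to\infty}\liminf_{H\to\infty}\pi(n,H)=1$.
\end{thm}

\begin{proof}
Consider two properties of a matrix and a vector:
\begin{enumerate}
\item the matrix has a simple positive eigenvalue whose eigenvector is not orthogonal to the vector;
\item the spectral radius of the matrix is not an eigenvalue.
\end{enumerate}
The pair $(A^\circ,f^\circ)$ has the first property w.h.p., by Lemma~\ref{separated}. Rider and Sinclair \cite{RS} proved that the largest real eigenvalue of $A^\circ$ is $\sqrt n+O(1)$ in probability, whereas its spectral radius is $\sqrt n+(\frac12+o(1))\sqrt{\log n}$. So the second property also holds w.h.p.

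Both properties are open and invariant under positive scaling, so they pass to $(A,f)$ for large $H$. For fixed $n$, the integer matrices with reducible characteristic polynomial have density zero, by Hilbert's irreducibility theorem; see \cite{Rivin}. So the characteristic polynomial of $A$ is irreducible with probability tending to one as $H\to\infty$.

Assume these three properties. The eigenvector in the first, with the appropriate sign, starts an infinite real run. Suppose that a rational $x$ also starts an infinite run. The series $\sum_{t\ge0}\ip f{A^tx}s^t$ is then the quotient of a nonzero polynomial in $\Q[s]$ of degree less than $n$ by $\det(I-sA)$. By irreducibility there is no cancellation, so its poles are the inverses of all the eigenvalues. Its coefficients are positive, so its radius of convergence is a pole, by Pringsheim's theorem. This contradicts the second property.
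\end{proof}

In this model, the passage to a number field in \cite[Theorem 6.1]{RMM} is thus almost always necessary to find a nonterminating input.

\section{Discussion}\label{discus}

The starting point of this work is Table 1 of \cite{RMM}. That paper decides termination for each homogeneous loop with one guard, and observes that most of its random samples do not terminate. It does not analyze the proportion or specify the distribution. Theorem~\ref{log} shows that, for Gaussian loops, the terminating proportion tends to zero as the dimension grows, and that about $\frac12\log_2n$ guards reverse this. The eigenvector criterion used for the easier half of that theorem is the one behind \cite{Tiwari} and \cite[Section 3]{RMM}.

The results of \cite{Braverman,HOW,KOW,ZZG} concern the worst case. So do the recent decision procedures for constant runtime \cite{FGGL,ZZG} and for the existence of multiphase ranking functions \cite{Genaim,ZZG}. In the worst case, termination, bounded runtime and the existence of a multiphase ranking function are different properties, and the least depth can be exponential in the size of the loop \cite{Genaim}. For random integer assignment programs away from the threshold, Theorem~\ref{main} shows that the three properties coincide w.h.p., and it gives the runtime and the depth. We know of no earlier threshold theorem for these properties. Dessertaine and Bouchaud \cite{DB} study how long a coordinate keeps its sign under iteration of a large random matrix from a typical starting point. Termination asks instead about the worst starting point and the worst inputs, which are chosen after the matrix is known.

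On the probabilistic side, the case $k=1$ of Theorem~\ref{core} is essentially the classical threshold of \cite{Wendel,Cover}, and related universality theorems are in \cite{OT}. Several of our tools are borrowed. The weights of Lemma~\ref{balance} are a quantitative form of the scalings of Barthe \cite{Barthe} and Forster \cite{Forster}. Gordon's inequality is applied to sums of independent blocks in \cite{ABGVH}. The replacement of entries by Gaussians is Lindeberg's method \cite{Chatterjee}, combined with leave-one-out bounds as in \cite{HS}. For a fixed matrix $D$, the walk count in Lemma~\ref{traces} is the usual argument for asymptotic freeness \cite{Voiculescu}. The step specific to loops is the interpolation between reused and fresh guards. Its derivative is controlled by traces between different times, and these are negligible for all matrices $D$ at once.

\section{Conclusions}\label{concl}

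For random linear loops with proportional dimensions and independent centered subgaussian coefficients, termination sets in at two guards per input. Beyond that point, the ratio $2p/(m-2q)$ gives the longest run. For random integer assignments it also gives the depth of the simplest multiphase ranking function. For deterministic standard Gaussian loops over the reals, termination sets in at $\frac12\log_2n$ guards.

We have not determined what happens on the line $\bar m=2\bar q>0$, nor which of the two possible lengths occurs when $\kappa$ is an integer. The logarithmic threshold is proved only for Gaussian coefficients. The exact ranking depth of random constraint programs also remains open, because for them $A-\Pi$ is not a small perturbation of $A$.

\end{document}
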